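# On the Limits of Randomized Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strategyproof classification, agents report the labels of their own examples, and a mechanism must choose an accurate classifier without rewarding false reports. Meir, Procaccia and Rosenschein proved that deterministic mechanisms have approximation ratio $\Omega(m)$ on datasets of size $m$. For randomized mechanisms they obtained only $\Omega(k)$, where $k$ is the largest number of examples held by an agent, and only after adding private weights to the model.

We prove a lower bound of $k^{\Omega(\log k/\log\log k)}$ for randomized mechanisms, without private weights. Thus no polynomial in $k$ bounds the ratio. Moreover, for every constant $C$ there is a $\gamma>0$ such that the ratio $O(k^Cm^\gamma)$ is unattainable. The superpolynomial bound also holds for linear separators in high dimension. Our main theorem applies even if a liar is allowed to save one error in expectation. For this relaxation we give a mechanism whose ratio depends on $k$ alone.

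**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory, Economics

**Keywords:** Mechanism design, Classification, Randomization, Lower bounds

## 1. INTRODUCTION

A classification mechanism is given labeled examples and picks a classifier from a fixed concept class. We consider datasets that are divided among $n$ agents. The input points are public, but only the owner of an example knows its label, and each agent cares only about errors on its own examples. A mechanism is *strategyproof* (SP) if lying never reduces an agent's expected number of errors. Its *approximation ratio* compares its expected total error with that of the best classifier. We write $m$ for the size of the dataset and $k$ for the size of the largest individual share.

**A motivating example.** Suppose that the departments of a hospital label cases for a common triage classifier. One classifier suits every department but one. If the dissenting department gets its way, several others must change their procedures. Each of them then needs concessions from several more, and so on. The designer would like to stop this cascade by refusing the concessions. However, a department could ask for them directly, without revealing why it needs them. If direct requests usually succeed, then strategyproofness keeps the cascade going. Our proof makes this reasoning precise.

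**Previous work on SP learning mechanisms.** The closest work is that of Meir, Procaccia and Rosenschein [9]. Their main theorem is an $\Omega(m)$ lower bound for deterministic mechanisms, from which they derive $\Omega(\sqrt m)$ for linear separators and conjunctions. For randomized mechanisms they prove $\Omega(k)$ when agents also have private weights on their examples, and they conjecture that the weights are unnecessary. Their Iterative Random Dictator (IRD) mechanism has ratio $sk+1$ on input spaces of size $s$, and $O(k^2)$ for linear separators on the line. They ask whether a similar bound holds in higher dimension.

When all agents label the same points, the best randomized ratio for equally weighted agents is $3-2/n$. The lower bound is due to Meir, Almagor, Michaely and Rosenschein [8]; see also [10]. Balkanski and Zhu [1] study that setting with advice. For general inputs, we know of no published randomized lower bound that is superlinear in $k$.

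**Our results.** We show that randomized SP mechanisms have ratio $k^{\Omega(\log k/\log\log k)}$ in the worst case over concept classes. In particular, private weights are not needed to exclude an $o(k)$ guarantee, and every polynomial guarantee is excluded as well. We also show that a polynomial dependence on $m$ survives randomization: even after allowing any fixed power of $k$, a positive power of $m$ is necessary.

The superpolynomial bound carries over to linear separators. Hence no polynomial analogue of the $O(k^2)$ bound for the line holds uniformly in the dimension, for IRD or for any other SP mechanism.

The main lower bound tolerates small violations of strategyproofness. We complement it by showing that, with the same tolerance, the ratio $(k+1)^{k-1}$ is achievable for every concept class.

**Other related work.** The problem belongs to approximate mechanism design without money [11]. Its regression counterpart was studied by Dekel, Fischer and Procaccia [2], and recently by Huang et al. [5].

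Several of our tools have known sources. Lemma 3.6 rests on a quantitative form of part of Hylland's random dictatorship theorem [6], and its use of almost indifferent agents follows Dutta, Peters and Sen [3]. One step of that lemma resembles the budget-balance impossibility of Green and Laffont [4]. Lemma 3.5 is the usual envelope argument [12]. That identical agents cannot gain by a joint deviation is a standard observation (see, e.g., [7]), and coding by almost orthogonal vectors is also standard. Restricting a concept class by adding many fixed examples is an idea from [9].

**Structure of the paper.** Section 2 gives the model, and Section 3 proves the main lower bound. Section 4 presents the upper bound. Section 5 treats linear separators.

## 2. MODEL

A *classification problem* consists of an input space $\mathcal X$ and a class $\mathcal C$ of functions $\mathcal X\to\{+1,-1\}$. Agent $i\in[n]$ holds a public multiset of at most $k$ input points, with a private label for each. As in [9], an agent may hold several copies of a point and label them differently. The resulting dataset $S$ has $m$ examples.

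Let $\mathrm{err}_i(c,S)$ be the number of examples of agent $i$ that $c$ misclassifies, and put
$$\mathrm{err}(c,S)=\sum_i\mathrm{err}_i(c,S),\qquad \mathrm{opt}(S)=\min_{c\in\mathcal C}\mathrm{err}(c,S).$$
These are the risks of [9] without their public normalizing factors.

A *mechanism* $\mathcal M$ maps each dataset to a distribution over $\mathcal C$, and makes no payments. It is an *$\alpha$-approximation* if $\mathbb E\,\mathrm{err}(\mathcal M(S),S)\le\alpha\cdot\mathrm{opt}(S)$ for all $S$. It is *SP* if, whenever $S'$ differs from $S$ only in the labels of agent $i$,
$$\mathbb E\,\mathrm{err}_i(\mathcal M(S),S)\le\mathbb E\,\mathrm{err}_i(\mathcal M(S'),S).$$
It is *nearly SP* if this inequality holds with $1$ added to the right-hand side.

Constants hidden by $O(\cdot)$ in the proofs are absolute.

## 3. LOWER BOUNDS FOR A CASCADE PROBLEM

THEOREM 3.1. *There is a constant $C_0$ such that the following holds for all integers $L\ge3$ and $D\ge C_0(4L)^L$. There are a finite classification problem and fixed input points for the agents, with*
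$$k\le D^{42}\qquad\text{and}\qquad|\mathcal X|\le m\le D^{O(L^2)},$$
*on which no nearly SP randomized mechanism satisfies*
$$\mathbb E\,\mathrm{err}(\mathcal M(S),S)\le D^{L-2}\,(\mathrm{opt}(S)+1)\tag{1}$$
*for all labelings.*

COROLLARY 3.2. *For every large $k$ there is a finite classification problem on which every randomized SP mechanism has ratio $k^{\Omega(\log k/\log\log k)}$, with at most $k$ examples per agent. Furthermore, for every $C$ there is a $\gamma>0$ such that randomized SP mechanisms cannot achieve ratio $O(k^Cm^\gamma)$ on all finite problems.*

PROOF. For the first claim, take $D=\lfloor k^{1/42}\rfloor$ and $L=\lfloor\log D/(2\log\log D)\rfloor$. Then $(4L)^L\le\sqrt D$ for large $k$, so the theorem applies.

For the second, we may assume that $C$ is a positive integer. Fix $L=42C+4$, choose $\gamma$ so that $m^\gamma\le D$, and let $D$ grow. Then $D^{L-2}\ge D\cdot k^Cm^\gamma$. □

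We prove Theorem 3.1 in four steps. We first encode an auxiliary social choice problem as a classification problem. We then add many decoy agents, so that a mechanism satisfying (1) must grant harmless requests even when there are conflicts elsewhere. Next we show that a group of agents can win almost all of $D$ simultaneous conflicts with smaller groups. Finally, we apply this fact along a $D$-ary tree of depth $L$.

Throughout, $C_0$ is sufficiently large, and
$$\eta=1/D,\quad \varepsilon=D^{-6},\quad B=4L,\quad N=D^{L+6},\quad R=D^5,\quad r_h=B^{L-h}\ \ (0\le h\le L).$$
Note that $r_0\le D/C_0$. A *group* is a nonempty set of at most $D$ agents.

**Tokens.** We define a rooted tree of depth $L$, whose nodes are called *tokens*. The root is $\rho$. A token $\tau$ of depth less than $L$ has the children
$$(\tau,\beta,j,l),\qquad \beta\in\{0,1\},\quad 0\le j\le(D+1)N,\quad l\in[D].$$
The $D$ children with the same $(\tau,\beta,j)$ form a *bundle*. Bundles with $j=0$ are *plain*. A bundle with $j\ge1$ is a *decoy*, and its *kind* is $j\bmod(D+1)$. Each pair $(\tau,\beta)$ thus has $N$ decoys of each kind $0,\dots,D$.

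The *cascade* is the subtree obtained by starting at $\rho$ and repeatedly passing from $\tau$ to the tokens of the bundle $(\tau,0,0)$. It has $D^h$ tokens of depth $h$.

**Agents.** The agents are partitioned into the following groups.

- Each token $\tau$ of depth $h$ has a *keeper* $K_\tau$ of size $r_h$.
- Each decoy bundle whose parent has depth $h$ has a *linker* of size $r_h$.
- For each $h<L$ there are $N$ *spare* groups of size $r_h+r_{h+1}$.

Each token has at most $D^{L+9}$ children, so $n\le D^{O(L^2)}$. This partition will be used to define a profile. The problem itself treats all agents alike.

**Messages and outcomes.** Every agent has $D+1$ *slots*, numbered $0,\dots,D$. A *message* has a slot and an *audience* $T$, which may be any group.

An *outcome* consists of a bit $z_\tau$ for each token, with $z_\rho=1$, and a set of *displayed* messages. A displayed message occupies its slot for every member of its audience, and no slot of an agent may be occupied twice. Unoccupied slots are *blank*. Each displayed message must also satisfy its condition in Table 1.

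| Message | Slot | Necessary condition for display |
|---|---|---|
| $\mathrm{watch}(T,\tau,\beta)$ | $0$ | $z_\tau=\beta$ |
| $\mathrm{reward}(T,\sigma,\beta')$, where $\sigma=(\tau,\beta,j,l)$ | $l$ | $z_\sigma=\beta'$ or $z_\tau=\beta$ |
| $\mathrm{link}(T;\tau_1,\dots,\tau_D;T_1,\dots,T_D)$, where $\tau_1,\dots,\tau_D$ is a bundle, in order, and the $T_l$ are groups | $0$ | for every $l$, both $\mathrm{watch}(T_l,\tau_l,z_{\tau_l})$ and $\mathrm{reward}(T,\tau_l,z_{\tau_l})$ are displayed |
| $\mathrm{echo}(T,\lambda)$, where $\lambda$ is a link message | $1$ | $\lambda$ is displayed |
| $\mathrm{scene}(T,s)$, where $s\in[D^5]$ | $0$ | no other displayed message has an audience that meets $T$ |

*Table 1: The messages. In every row the audience is $T$.*

We identify a message with the indicator function of the outcomes that display it.

**Reports and rules.** An agent can make two sorts of report. Both use only messages whose audience contains that agent.

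- A *request* specifies a message or a blank for each slot. We list only its messages. It is *granted* if all the agent's slots have the specified contents. A request with no blanks is *complete*, and its utility function is the sum of its messages.
- A *utility report* is a function $u=\sum_\mu u_\mu\mu$, where the coefficients are multiples of $1/R$ and $\sum_\mu|u_\mu|\le R$. We ignore additive constants in utility reports.

A *rule* maps each profile of reports to a distribution over outcomes. We say that a group makes a report when each of its members makes it.

**Symmetries.** The following operations preserve the conditions in Table 1.

1. Permute the agents.
2. Exchange two bundles with the same $(\tau,\beta)$, together with their descendants.
3. *Flip* a token $\tau\ne\rho$. This complements $z_\tau$ and the bit in every watch or reward message about $\tau$. It also exchanges each child $(\tau,0,j,l)$ with $(\tau,1,j,l)$, together with their descendants.
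4. Permute the scenes of one audience.

These operations generate a finite group of *symmetries*, which acts on messages, outcomes and profiles. A rule is *symmetric* if it commutes with this action.

LEMMA 3.3. *There is a classification problem, with inputs as in Theorem 3.1, for which any nearly SP mechanism satisfying (1) yields a symmetric rule with the following properties.*

**(I)** *Suppose that a group makes a utility report or a complete request, with utility function $u$. Then no joint deviation of its members increases $\mathbb E u$ by more than $\varepsilon$.*

**(A)** *Suppose that all agents make requests, and that some outcome grants all but at most $r_0$ of them. Then the expected number of agents whose requests are not granted is at most $D^L/4$.*

PROOF. A message is described by at most $D+2$ groups and a constant number of further indices. The logarithm of the number of messages is therefore $O(D^2\log n)=O(D^2\log^3D)$. Hence there are at most $e^{D^3}$ possible slot contents, including the blank.

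Let $q=D^{30}$ and $\kappa=D^{-13}$. Assign to each content $\mu$ a codeword $e_\mu\in\{\pm1\}^q$ so that
$$|\langle e_\mu,e_\nu\rangle|\le\kappa q\qquad(\mu\ne\nu).$$
Such an assignment exists by a union bound, since a random pair fails with probability at most $2e^{-\kappa^2q/2}=2e^{-D^4/2}$.

The input space is $\mathcal X=[n]\times\{0,\dots,D\}\times[q]$. Each outcome defines a concept, which labels the points $(i,s,\cdot)$ by the codeword of the content of slot $s$ of agent $i$. Agent $i$ holds $2R^2$ copies of every point $(i,s,t)$. Thus $k=2(D+1)R^2q\le D^{42}$ and $m=nk\le D^{O(L^2)}$.

We encode a request by labeling all copies according to the requested codewords. We encode a utility report $u$ by making the labels at $(i,s,t)$ sum to
$$2R\sum_{\mu\text{ of slot }s}u_\mu e_\mu(t).$$
This is possible because the quantity is an even integer of absolute value at most $2R^2$. To obtain a rule, encode the reports, run the mechanism, and replace the returned concept by a fixed outcome that defines it.

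On every outcome, the number of errors of an agent with utility report $u$ is
$$k/2-Rq\,(u+\zeta),\qquad\text{where }|\zeta|\le R\kappa.$$
For a complete request with utility function $u$, it is $k/2-R^2q\,(u+\zeta)$, where $|\zeta|\le(D+1)\kappa$. In either case a unilateral deviation increases $\mathbb Eu$ by at most $2R\kappa+1/(Rq)\le\varepsilon/D$. Given a joint deviation, return the members to their common report one at a time. Each step decreases $\mathbb Eu$ by at most $\varepsilon/D$, which proves (I).

A granted request incurs no errors. Distinct codewords differ in at least $q/3$ positions, so a request that is not granted incurs at least $k/(3(D+1))$ errors. Under the hypothesis of (A) we have $\mathrm{opt}\le r_0k$. By (1), the expected number of such agents is at most
$$\frac{3(D+1)}{k}\,D^{L-2}(r_0k+1)\le\frac{12D^L}{C_0}\le\frac{D^L}4.$$

Finally, (I) and (A) are preserved when a rule is conjugated by a symmetry, and when rules are averaged. The average of all conjugates is symmetric. □

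For the rest of the section we fix such a rule and derive a contradiction.

**The base profile.** Define a profile $P^*$ of requests as follows.

- The keeper $K_\tau$ requests $\mathrm{watch}(K_\tau,\tau,0)$. If $\tau$ is not a leaf, it also requests $\mathrm{reward}(K_\tau,(\tau,0,0,l),1)$ for all $l\in[D]$.
- The linker $T$ of a decoy bundle $\tau_1,\dots,\tau_D$ makes the *linking request* for that bundle. This consists of $\mathrm{link}(T;\tau_1,\dots,\tau_D;K_{\tau_1},\dots,K_{\tau_D})$ and all the messages $\mathrm{reward}(T,\tau_l,0)$.
- There is one exception to the first item. In a decoy of kind $l\ge1$, the keeper $K_{\tau_l}$ instead makes the *echo request*. This consists of $\mathrm{watch}(K_{\tau_l},\tau_l,0)$ and $\mathrm{echo}(K_{\tau_l},\lambda)$, where $\lambda$ is the link message requested for the bundle.
- Each spare group $T$ requests $\mathrm{scene}(T,1)$.

Set $z_\tau=0$ for all $\tau\ne\rho$, and display all requested messages except those of $K_\rho$. This is a valid outcome, so (A) applies to $P^*$.

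Until the final step of the proof, fix a cascade token $\tau$ of depth $h<L$, and write
$$J=K_\tau,\qquad \tau_l=(\tau,0,0,l),\qquad K_l=K_{\tau_l}.$$
Thus $|J|=B|K_l|$. Agents whose reports are not specified report as in $P^*$. No cascade token lies in a decoy bundle. Consequently, no agent outside $J\cup K_l$ mentions a member of $J\cup K_l$ in its request.

LEMMA 3.4. *In each of the following cases, with probability at least $1-\varepsilon$ all the deviating agents have their requests granted.*

*(a) $J$ makes the linking request for $\tau_1,\dots,\tau_D$.*

*(b) $J$ does so, and one keeper $K_l$ makes the corresponding echo request.*

*(c) The group $J\cup K_l$ requests a scene with audience $J\cup K_l$.*

PROOF. In each case, set all non-root bits to $0$ and display all requested messages, except the original request of $K_\rho$ if it is still present. This is a valid outcome, so (A) applies.

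In case (a), exchange the bundle $(\tau,0,0)$ with any of the $N$ decoys $(\tau,0,j)$ of kind $0$. Also exchange $J$ with the linker of that decoy, and exchange the corresponding keepers and linkers in and below the two bundles. This symmetry fixes the profile. In case (b), do the same with the decoys of kind $l$. In case (c), exchange $J\cup K_l$ with any of the $N$ spare groups of its size, renumbering their scenes if necessary.

In every case we obtain $N+1$ disjoint sets of agents, one of which is the deviating set. By symmetry, they are equally likely to contain an agent whose request is not granted. By (A), this probability is at most $D^L/N=\varepsilon$. □

LEMMA 3.5. *Fix the reports outside a group. Let $\delta>0$, and suppose that the group can report $u+s\delta\varphi$ for $s=0,\dots,t$, where $|\varphi|\le1$. Let $U_s$ and $\varphi_s$ be the expectations of $u+s\delta\varphi$ and of $\varphi$ under report number $s$. Then*
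$$\Big|U_t-U_0-\delta\sum_{s<t}\varphi_s\Big|\le2\delta+t\varepsilon.$$

PROOF. Applying (I) in both directions gives $\delta\varphi_s-\varepsilon\le U_{s+1}-U_s\le\delta\varphi_{s+1}+\varepsilon$. Sum over $s$. □

### 3.1 Winning one conflict

Fix $l$, and let $T=J\cup K_l$. A subset of $T$ *forces* a scene of $T$ with probability $\pi$ if it has reports under which the scene is displayed with probability at least $\pi$, whatever the other members of $T$ report.

LEMMA 3.6. *The group $J$ forces any given scene of $T$ with probability $1-1/B-16\eta$.*

PROOF. Let $a$ and $b$ be distinct scenes of $T$, and let $o=1-a-b$ indicate that neither is displayed. We use the reports
$$u=\eta^2a-o,\qquad u'=\eta a-b$$
for $J$, and the reports
$$v_y=-ya-o\quad\big(y\in\{0,\eta^3,2\eta^3,\dots,\eta\}\big),\qquad v'=\eta b-a$$
for $K_l$. Let $f(y)$ and $g(y)$ be the probabilities of $a$ and $o$ under $(u,v_y)$. Let $\tilde f(y)$ and $\tilde g(y)$ be the same probabilities under $(u',v_y)$.

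Suppose that $J$ reports $u'$ and $K_l$ requests $a$. Since $J$ could also request $a$, Lemma 3.4(c) and (I) give $\mathbb Eu'\ge\eta-3\varepsilon$. Hence $\Pr(a)\ge1-3\eta^5$. This request is a possible deviation of $K_l$ from $v_y$, so
$$\tilde g(y)\le y+\eta^3.\tag{2}$$
In the same way, if $K_l$ reports $v'$ and $J$ requests $b$, then $\Pr(b)\ge1-3\eta^5$. This request is a possible deviation of $J$ from $u$, so
$$\Pr(o\mid u,v')\le\eta^2+\eta^3.\tag{3}$$

Put $\Delta(y)=\tilde f(y)-f(y)$. We claim that $\Delta(y)\le8\eta$ for all $y$. Property (I), for the deviation from $u$ to $u'$, gives
$$\tilde g(y)-g(y)\ge\eta^2\Delta(y)-\varepsilon.$$
Let $V(y)=-yf(y)-g(y)$ and $\tilde V(y)=-y\tilde f(y)-\tilde g(y)$ be the expected utilities of $K_l$. It follows that
$$V(y)-\tilde V(y)\ge(y+\eta^2)\Delta(y)-\varepsilon.$$
On the other hand, $V(0)-\tilde V(0)\le\eta^3$ by (2). Applying Lemma 3.5 to $V$ and to $\tilde V$, with step $\eta^3$, we get
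$$V(y)-\tilde V(y)\le\eta^3\sum_{y'<y}\Delta(y')+7\eta^3\le y\max\Delta+7\eta^3.$$
Comparing the two bounds at a maximizer of $\Delta$ proves the claim.

Property (I), for the deviation from $v_\eta$ to $v'$, together with (3), gives $\Pr(a\mid u,v')\ge f(\eta)-2\eta$. By (I) for $v'$, no joint deviation of $K_l$ lowers this probability by more than $\eta+\varepsilon$. Thus, by reporting $u$, the group $J$ forces $a$ with probability $f(\eta)-4\eta$.

By the claim and (2),
$$\Pr(b\mid u',v_\eta)=1-\tilde f(\eta)-\tilde g(\eta)\ge1-f(\eta)-10\eta.$$
By (I) for $u'$, no joint deviation of $J$ lowers this probability by more than $\eta+\varepsilon$. Thus $K_l$ forces $b$ with probability $1-f(\eta)-12\eta$.

Now split $T$ into $B+1$ blocks of size $|K_l|$, and give each block a different scene of $T$. The reports outside $T$ mention no member of $T$. By symmetry, every block therefore forces its scene with probability $1-f(\eta)-12\eta$. All blocks can make their forcing reports at once, and the scenes exclude one another. Hence $1-f(\eta)-12\eta\le1/(B+1)$, and so $f(\eta)-4\eta\ge1-1/B-16\eta$. □

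### 3.2 Winning many conflicts

Together, the keepers $K_1,\dots,K_D$ greatly outnumber $J$. Nevertheless, $J$ can prevail over almost all of them at once. Write
$$\lambda=\mathrm{link}(J;\tau_1,\dots,\tau_D;K_1,\dots,K_D),\qquad p_l^\beta=\mathrm{reward}(J,\tau_l,\beta).$$

LEMMA 3.7. *The group $J$ has a report under which $\mathbb E\sum_{l=1}^Dp_l^1\ge D\,(1-1/B-O(\eta))$.*

PROOF. For $0\le l\le D$, let
$$w_l=D^2\lambda+\sum_{i\le l}p_i^1+\sum_{i>l}p_i^0,$$
and let $W_l$ be the expectation of $w_l$ when $J$ reports it. Lemma 3.4(a) and (I) give $W_0\ge D^2+D-O(\eta)$. We will prove that
$$W_l-W_{l-1}\ge-1/B-O(\eta)\qquad(1\le l\le D).\tag{4}$$
Since $w_D\le D^2+\sum_lp_l^1$, summing (4) shows that $w_D$ is the required report.

Fix $l$, and put
$$\varphi=p_l^1-p_l^0,\qquad a=\mathrm{scene}(J\cup K_l,1),\qquad \omega_\beta=\mathrm{watch}(K_l,\tau_l,\beta).$$
For $J$ we use the reports
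$$w(x,\theta)=w_{l-1}+x\varphi+\theta a,$$
where $x\in[0,1]$ and $\theta\in[0,D^3]$ are multiples of $\eta$. Note that $0\le w(x,0)\le D^2\lambda+D$. For $K_l$ we use its request $v^*$ in $P^*$, and the two reports
$$v^\beta=\omega_\beta+\eta\cdot\mathrm{echo}(K_l,\lambda)-D^4a\qquad(\beta\in\{0,1\}).$$

Let $U(x,\theta,v)$ be the expected utility of $J$ under $(w(x,\theta),v)$, and let $G(\theta,v)=U(1,\theta,v)-U(0,\theta,v)$. The left-hand side of (4) is $G(0,v^*)$. By Lemma 3.5,
$$G(\theta,v)=\eta\sum_{x<1}\mathbb E[\varphi\mid w(x,\theta),v]+O(\eta).\tag{5}$$

*Step 1: the link is almost always displayed.* Let $v\in\{v^*,v^0\}$, and first suppose that $J$ makes the linking request. If $v=v^*$, then $\Pr(\lambda)\ge1-\varepsilon$ by Lemma 3.4(a).

If $v=v^0$, then $K_l$ could deviate to the echo request. Lemma 3.4(b) and (I) therefore give $\mathbb Ev^0\ge1+\eta-2\eta^2$. Since $v^0\le1+\eta\lambda$, it follows that $\Pr(\lambda)\ge1-2\eta$.

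The linking request is a possible deviation of $J$ from $w(x,0)$. Thus, under $(w(x,0),v)$, we have $D^2\Pr(\lambda)+D\ge D^2(1-2\eta)-\varepsilon$, and so $\Pr(\lambda)\ge1-4\eta$. Whenever $\lambda$ is displayed, $\varphi=1-2\omega_0$. Therefore
$$\mathbb E[\varphi\mid w(x,0),v]=1-2\Pr(\omega_0\mid w(x,0),v)+O(\eta)\qquad(v\in\{v^*,v^0\}).\tag{6}$$

*Step 2: replacing $v^*$ by $v^0$.* Under $(w(x,0),v^*)$, no report mentions a scene of $J\cup K_l$. These $D^5$ scenes are mutually exclusive and, by symmetry, equally likely. Hence $\Pr(a)\le D^{-5}$. Property (I), for the deviation from $v^0$ to $v^*$, now gives
$$\Pr(\omega_0\mid w(x,0),v^0)\ge\Pr(\omega_0\mid w(x,0),v^*)-3\eta.$$
With (5) and (6), this yields
$$G(0,v^*)\ge G(0,v^0)-O(\eta).\tag{7}$$

*Step 3: comparing $v^0$ with $v^1$.* Both reports equal $-D^4a$ plus a function with values in $[0,2]$. By (I), against any report of $J$, the probabilities of $a$ under $v^0$ and under $v^1$ differ by at most $3D^{-4}$. Apply Lemma 3.5 in the variable $\theta$, with $D^4$ steps of size $\eta$. It shows that for each $x$ the two quantities
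$$U(x,D^3,v^\beta)-U(x,0,v^\beta),\qquad\beta\in\{0,1\},$$
differ by $O(\eta)$. Taking $x=0$ and $x=1$, we obtain
$$G(0,v^1)-G(0,v^0)=G(D^3,v^1)-G(D^3,v^0)+O(\eta).\tag{8}$$

Suppose that $J$ reports $w(x,D^3)$. It could deviate to the forcing report of Lemma 3.6, and $0\le w(x,0)\le2D^2$. By (I), the scene $a$ is therefore displayed with probability at least $1-1/B-O(\eta)$, whatever $K_l$ reports. When $a$ is displayed, $\varphi=0$. Thus (5) gives $|G(D^3,v^\beta)|\le1/B+O(\eta)$, and (8) becomes
$$G(0,v^1)-G(0,v^0)\le2/B+O(\eta).\tag{9}$$

*Step 4: flipping the token.* Flip $\tau_l$, and exchange the corresponding keepers and linkers below it. This symmetry fixes $\lambda$, $a$, and the profile outside $J\cup K_l$. It takes $w(x,0)$ to $w(1-x,0)$, and $v^0$ to $v^1$. Hence $G(0,v^1)=-G(0,v^0)$.

By (9), $G(0,v^0)\ge-1/B-O(\eta)$. Together with (7), this proves (4). □

PROOF OF THEOREM 3.1. Suppose that a nearly SP mechanism satisfies (1) on the problem of Lemma 3.3, and consider the resulting rule on $P^*$.

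Let $\tau$ be a non-leaf cascade token. Its keeper $J$ makes a complete request, with utility function $\mathrm{watch}(J,\tau,0)+\sum_lp_l^1$. By (I) and Lemma 3.7, under $P^*$ we have
$$\frac1D\sum_l\Pr(p_l^1)\ge1-\frac1B-O(\eta)-\frac{1+\varepsilon}D\ge1-\frac1{2L}.$$
The reward $p_l^1$ can be displayed only if $z_{\tau_l}=1$ or $z_\tau=0$. Consequently,
$$\frac1D\sum_l\Pr(z_{\tau_l}=1)\ge\Pr(z_\tau=1)-\frac1{2L}.$$

Since $z_\rho=1$, induction shows that the average of $\Pr(z_\tau=1)$ over the cascade tokens of depth $h$ is at least $1-h/(2L)$. In expectation, then, at least $D^L/2$ cascade leaves have bit $1$. The keeper of such a leaf requested a watch message with bit $0$, so its request is not granted. This contradicts (A). □

## 4. THE RANDOM WEIGHTS MECHANISM

Theorem 3.1 holds for nearly SP mechanisms. We now show that for these mechanisms the best ratio is bounded by a function of $k$ alone. The idea is to replace the strict priorities of IRD by a bounded number of priority levels.

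The *Random Weights* mechanism draws $s_i$ independently and uniformly from $\{0,\dots,k-1\}$ for each agent $i$. It returns a concept that minimizes
$$\sum_i(k+1)^{s_i}\,\mathrm{err}_i(c,S),$$
breaking ties by any fixed rule.

THEOREM 4.1. *For every concept class and any number of agents, Random Weights is a nearly SP $(k+1)^{k-1}$-approximation mechanism.*

PROOF. All weights lie between $1$ and $(k+1)^{k-1}$, which gives the ratio.

Fix an agent $i$, a lie of that agent, and the weights and reports of the others. Let $\pi(c)\ge0$ be the weighted error of $c$ on the other agents, minus its minimum over $\mathcal C$. Given $s_i=s$, let $e_s$ and $e'_s$ be the true numbers of errors of agent $i$ when it is truthful and when it lies, respectively.

The concept $c'$ chosen under the lie at level $s$ satisfies $\pi(c')\le k(k+1)^s$, by comparison with a concept that has $\pi=0$. Comparing the truthful choice at level $s+1$ with $c'$ gives
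$$(k+1)^{s+1}e_{s+1}\le(k+1)^{s+1}e'_s+k(k+1)^s.$$
Since the errors are integers, $e_{s+1}\le e'_s$. Hence $\sum_{s<k}(e_s-e'_s)\le e_0\le k$, and the expected gain from the lie is at most $1$. □

## 5. LINEAR SEPARATORS

Let $\mathrm{LINEAR}_d$ be the problem whose concepts are the pairs $(w,b)\in\mathbb R^d\times\mathbb R$, where $(w,b)$ labels $p\in\mathbb R^d$ positively if and only if $\langle w,p\rangle+b\ge0$. We show that a separator can represent a lottery over any finite class, with a small rounding error. The slack in Theorem 3.1 absorbs this error.

THEOREM 5.1. *Let $L$ and $D$ be as in Theorem 3.1. For some $d\le D^{O(L^2)}$, no randomized SP mechanism for $\mathrm{LINEAR}_d$ is a $\frac12D^{L-2}$-approximation on datasets with at most $D^{85}$ examples per agent.*

As in Corollary 3.2, this gives the lower bound $k^{\Omega(\log k/\log\log k)}$ in dimension $\exp(O(\log^3k))$. It also shows that for every $C$ there is a $\gamma>0$ for which the ratio $O(k^Cd^\gamma)$ is impossible.

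PROOF. Take $\mathcal X$, $\mathcal C$, $k$ and $m$ from Theorem 3.1. Represent each concept by the indicator vector of its positive points, and let $P\subseteq[0,1]^{\mathcal X}$ be the convex hull of these vectors. For each $\xi\in P$, fix a lottery over $\mathcal C$ with mean $\xi$. Put $Q=4k$ and $\theta_0=1/(2mQ)$, and define $Q+1$ thresholds
$$\Theta=\{\theta_0,\ 1/Q,\ 2/Q,\ \dots,\ (Q-1)/Q,\ 1-\theta_0\}.$$

*The input points.* For $x\in\mathcal X$ and $\theta\in\Theta$, the affine function $\xi\mapsto\xi(x)-\theta$ is nonzero at the vertices of $P$. We can therefore choose a point in the relative interior of $P$ at which none of these functions vanishes. Identify the affine hull of $P$ with $\mathbb R^d$, with this point as the origin. Then $d\le|\mathcal X|$, and we can write
$$\xi(x)-\theta=s_{x,\theta}\big(\langle\xi,p_{x,\theta}\rangle+1\big),\qquad s_{x,\theta}\ne0,\quad p_{x,\theta}\in\mathbb R^d.$$
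Replace each example $(x,y)$ by the $Q+1$ examples $(p_{x,\theta},\,y\cdot\operatorname{sign}s_{x,\theta})$, held by the same agent. Each agent now has $k(4k+1)\le D^{85}$ examples.

Write $P=\{\xi:\langle\xi,p\rangle+1\ge0\text{ for all }p\in Z\}$ with $Z$ finite. For each $p\in Z$, add $H$ new agents, each with one positive example at $p$.

Since $P$ is bounded, the origin is an interior point of the convex hull of $Z$. A separator that is positive on all of $Z$ therefore has $b>0$ or is $(0,0)$. In both cases it defines the same classifier as $(\xi,1)$ for some $\xi\in P$.

*The induced mechanism.* Suppose that $\mathrm{LINEAR}_d$ has an SP $\alpha$-approximation mechanism with $\alpha=\frac12D^{L-2}$. Given a dataset $S$ of the original problem, run this mechanism on the transformed dataset. If the output is positive on $Z$, sample a concept from the lottery of the corresponding $\xi$. Otherwise return an arbitrary concept.

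The optimum of the transformed dataset is at most $(Q+1)\,\mathrm{opt}(S)$. The second case therefore has probability at most $\nu=\alpha(Q+1)m/H$. Choose $H$ so that $\nu\le1/(12m)$.

Fix $\xi\in P$ and an original example. Let $e$ be the probability that the lottery of $\xi$ misclassifies it. Let $E$ be the number of its $Q+1$ replacements that $(\xi,1)$ misclassifies. Since $\Theta$ is symmetric about $1/2$,
$$|\{\theta\in\Theta:\theta<e\}|\le E\le|\{\theta\in\Theta:\theta\le e\}|,$$
and hence
$$Q(e-\theta_0)\le E\le Qe+2.\tag{10}$$

Use the left inequality of (10) for a truthful report and the right one for a lie. The mechanism for separators is SP, so a lie in the induced mechanism saves at most
$$k\theta_0+2k/Q+3k\nu\le1$$
errors in expectation. The left inequality also bounds the expected total error of the induced mechanism by
$$\alpha\,\frac{Q+1}Q\,\mathrm{opt}(S)+m\theta_0+m\nu\le D^{L-2}(\mathrm{opt}(S)+1).$$
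The induced mechanism is thus nearly SP and satisfies (1), contradicting Theorem 3.1. □

## 6. DISCUSSION

Randomization does not reduce the cost of strategyproofness to any polynomial in the number of examples per agent, even for linear separators. The input spaces in our construction are large. This is unavoidable, since IRD has ratio $sk+1$ on a space of size $s$ [9]. In particular, we make no claim about the two-agent, three-classifier problem for which the $\Omega(k)$ bound of [9] was proved.

Several questions remain. For nearly SP mechanisms, the best ratio lies between $k^{\Omega(\log k/\log\log k)}$ and $(k+1)^{k-1}$. For exactly SP mechanisms, we do not know whether any function of $k$ alone is an upper bound. By Theorem 4.1, a proof that none exists would have to exploit gains of at most one error. Finally, we do not know whether the superpolynomial bound holds for boolean conjunctions, where the reduction of Section 5 does not apply.
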